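\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Exit times of controlled degenerate diffusions]{Exit times of controlled degenerate diffusions from a Lipschitz cylinder: stability in the mean and bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exit time of a controlled diffusion from $[0,T)\times G$, where $G$ is a bounded Lipschitz domain. No ellipticity, hypoellipticity, barrier or non-characteristic condition is imposed. Errors are integrated over the starting point, and the same control process is used for all starting points. For Lipschitz coefficients, a perturbation of size $\delta$ changes the exit time by at most $\delta\exp(C\sqrt{\log(1/\delta)})$ in $L^1$, uniformly in the control. This is sharp up to the value of $C$. For $C^{1,\beta}$ coefficients the exit time has bounded variation in the starting point, and so does the probabilistic solution of the degenerate linear Dirichlet problem with smooth data. For uncontrolled autonomous $C^{1,1}$ coefficients the discretely monitored Euler scheme approximates the exit time with the optimal order $1/2$. We also deduce that the optimal value of an exit time problem with a bounded Lipschitz reward is stable, provided that the initial law has a bounded density and the state is observed in white noise. With exact observation this is false.
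\end{abstract}

\maketitle

\section{Main results}
The exit time is a discontinuous function of the trajectory. A path that touches the boundary and turns back is stopped, while paths arbitrarily close to it are not. For a degenerate diffusion such paths may have positive probability. This is the tangency problem of stochastic control \cite{KusDup01}, \cite{BaySonYan11}. It is usually excluded by a barrier or nondegeneracy condition at the boundary.

Rokhlin \cite{Rok12} used the half of continuity that needs no such condition. For a fixed control process the exit time is a lower semicontinuous function of the starting point, and this yields the dynamic programming principle for nonnegative rewards. Here we work with the same object, the flow generated by one control process. We show that in a Lipschitz domain full continuity holds in the mean over the starting point, again with no condition linking the coefficients to the boundary, and we find its modulus.

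Let $(\Omega,\mathscr F,\mathbb F,\PP)$ be a filtered probability space satisfying the usual conditions and carrying a $d_1$-dimensional $\mathbb F$-Brownian motion $W$. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$. Let $U$ be a separable metric space and $\mathscr A$ the set of progressively measurable $U$-valued processes. For $x\in\R^d$ and $\alpha\in\mathscr A$ consider the equation
\begin{equation}\label{eq:sde}
dX_s^{x,\alpha}=b(s,X_s^{x,\alpha},\alpha_s)\,ds+\sigma(s,X_s^{x,\alpha},\alpha_s)\,dW_s,\qquad X_0^{x,\alpha}=x,
\end{equation}
on $[0,T]$. The functions $b$, $\sigma$ are Borel, and we always assume that
\begin{equation}\label{eq:lip}
\begin{aligned}
|b(t,x,u)|+|\sigma(t,x,u)|&\le K,\\
|b(t,x,u)-b(t,y,u)|+|\sigma(t,x,u)-\sigma(t,y,u)|&\le K|x-y|.
\end{aligned}
\end{equation}
We take the version of $X^{x,\alpha}$ that is continuous in $x$. In some statements we also require $b$, $\sigma$ to be differentiable in $x$, with
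\begin{equation}\label{eq:hol}
|D_x(b,\sigma)(t,x,u)-D_x(b,\sigma)(t,y,u)|\le K_1|x-y|^\beta
\end{equation}
for some $\beta\in(0,1]$.

Let $G\subset\R^d$ be a bounded Lipschitz domain: near each boundary point it is, after a rotation, the region below the graph of a Lipschitz function. Since $G$ is bounded, the boundedness in (\ref{eq:lip}) can be achieved by a cutoff. Let $\rho(x)=\operatorname{dist}(x,G)-\operatorname{dist}(x,G^c)$ be the signed distance, and put
$$\tau^{x,\alpha}=\inf\{s\ge0:X_s^{x,\alpha}\notin G\}\wedge T,\qquad m_t^{x,\alpha}=\max_{0\le s\le t}\rho(X_s^{x,\alpha}).$$
For $t<T$ we have $\tau^{x,\alpha}\le t$ if and only if $m_t^{x,\alpha}\ge0$. The nearly tangent paths are those with small $|m_t^{x,\alpha}|$.

Fix $K'>0$ and let $\delta\in(0,1/2]$. A \emph{$\delta$-perturbation} of $(X^{\cdot,\alpha},G)$ consists of an open set $\widetilde G$ and a jointly measurable family of adapted right-continuous processes $\widetilde X^x$, $x\in G$, such that
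$$\{\rho<-\delta\}\subset\widetilde G\subset\{\rho<\delta\},\qquad \Bigl\|\sup_{s\le T}|\widetilde X_s^x-X_s^{x,\alpha}|\Bigr\|_p\le\delta e^{K'p}\quad\text{for all }p\ge2 .$$
We put $\widetilde\tau^x=\inf\{s:\widetilde X^x_s\notin\widetilde G\}\wedge T$. By Lemma \ref{lem:pert} this notion covers changes of the coefficients and of the starting point, and the addition of a small noise. It also covers the Euler scheme
\begin{equation}\label{eq:euler}
d\overline X^x_s=b(s,\overline X^x_{t_k},\alpha_s)\,ds+\sigma(s,\overline X^x_{t_k},\alpha_s)\,dW_s,\quad s\in[t_k,t_{k+1}],\qquad\overline X_0^x=x,
\end{equation}
monitored at the times $t_k=kh$, $h=T/n$. Finally, put
$$\Theta_C(\delta)=\delta\exp\bigl(C\sqrt{\log(1/\delta)}\bigr).$$
Note that $\Theta_C(\delta)=o(\delta^\gamma)$ as $\delta\to0$ for every $\gamma<1$. The letter $C$ denotes constants that depend only on $T$, $G$, the dimensions and the constants in the hypotheses. They never depend on $\alpha$, $\delta$ or $h$.

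\begin{theorem}\label{th:1}
Assume (\ref{eq:lip}) and let $\alpha\in\mathscr A$.
\begin{itemize}
\item[(i)] For all $t\in[0,T]$ and $\delta\in(0,1/2]$,
$$\int_G\PP(|m_t^{x,\alpha}|\le\delta)\,dx\le\Theta_C(\delta).$$
\item[(ii)] For every $\delta$-perturbation,
$$\int_G\E|\widetilde\tau^x-\tau^{x,\alpha}|\,dx\le\Theta_C(\delta).$$
\item[(iii)] For almost every $x\in G$ and every $\gamma\in(0,1)$ there is a finite $c(x,\alpha,\gamma)$ such that $\E|\widetilde\tau^x-\tau^{x,\alpha}|\le c(x,\alpha,\gamma)\delta^\gamma$ for all $\delta$ and all $\delta$-perturbations.
\end{itemize}
The modulus in (i) and (ii) is sharp. There is a one-dimensional system satisfying (\ref{eq:lip}) such that, for each small $\delta$, both integrals are at least $\Theta_{1/3}(\delta)$ for $t=T$ and a suitable control and perturbation.
\end{theorem}

With slightly smoother coefficients the exponential factor disappears. We write $|Dw|(G)$ for the total variation of a function $w$ in $G$. From now on $f$ is a bounded Borel function on $[0,T]\times\R^d\times U$, Lipschitz in $x$ uniformly in $(t,u)$. Its sign is arbitrary.

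\begin{theorem}\label{th:2}
Assume (\ref{eq:lip}), (\ref{eq:hol}) and let $\alpha\in\mathscr A$.
\begin{itemize}
\item[(i)] For every $t\in[0,T]$ and every random variable $\xi\ge0$,
$$\int_G\PP(|m_t^{x,\alpha}|\le\xi)\,dx\le C\|\xi\|_4 .$$
\item[(ii)] Almost surely $\tau^{\cdot,\alpha}\in BV(G)$, and $\E|D\tau^{\cdot,\alpha}|(G)\le C$.
\item[(iii)] If $g\in C_b^3([0,T]\times\R^d)$, then the function
$$J(x,\alpha)=\E\left[\int_0^{\tau^{x,\alpha}}f(s,X_s^{x,\alpha},\alpha_s)\,ds+g(\tau^{x,\alpha},X^{x,\alpha}_{\tau^{x,\alpha}})\right]$$
satisfies $|DJ(\cdot,\alpha)|(G)\le C$. So does the optimal stopping value, obtained by replacing $\tau^{x,\alpha}$ with $\tau^{x,\alpha}\wedge\theta$ and maximizing over stopping times $\theta$ for each $x$.
\end{itemize}
\end{theorem}

When there is no control, $J$ is the probabilistic solution at time $0$ of the problem
$$w_t+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2w)+b\cdot Dw+f=0\quad\text{in }[0,T)\times G,$$
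with the data $g$ on the lateral and terminal boundary. Thus (iii) is a first derivative estimate up to the boundary that does not depend on the way the equation degenerates. The space $BV$ cannot be replaced by $W^{1,1}$ (Example 1 in Section 7).

\begin{theorem}\label{th:3}
Let $b$, $\sigma$ depend on $x$ only and satisfy (\ref{eq:lip}), (\ref{eq:hol}) with $\beta=1$. Let $\overline\tau^x=\min\{t_k:\overline X^x_{t_k}\notin G\}\wedge T$ be the discrete exit time of the Euler scheme. Then
$$\int_G\E|\overline\tau^x-\tau^x|\,dx+\max_{k<n}\int_G\PP\bigl(\{\overline\tau^x\le t_k\}\triangle\{\tau^x\le t_k\}\bigr)\,dx\le C\sqrt h .$$
\end{theorem}

The order $1/2$ cannot be improved even for Brownian motion (cf.\ \cite{GobMen04}). The integration in $x$ cannot be dropped, because at an individual point the scheme need not converge (Example 1).

The uniformity of Theorem \ref{th:1} in $\alpha$ allows us to treat optimal control with feedback. Let $(W,Y)$ be an $\mathbb F$-Brownian motion and $\pi$ a bounded probability density on $G$. Let $H$ be a bounded Lipschitz function on $\R^d$ with values in the state space of $Y$. Put
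\begin{align*}
Z^{x,\alpha}&=\exp\left(\int_0^TH(X_s^{x,\alpha})\cdot dY_s-\frac12\int_0^T|H(X_s^{x,\alpha})|^2\,ds\right),\\
\mathscr J(\alpha)&=\int_G\E\left[Z^{x,\alpha}\int_0^{\tau^{x,\alpha}}f(s,X_s^{x,\alpha},\alpha_s)\,ds\right]\pi(x)\,dx .
\end{align*}
This is the usual formulation of a partially observed problem \cite{FlePar82}. Under the measure $Z^{x,\alpha}\pi(x)\,dx\,d\PP$ the initial state has density $\pi$, and $dY_s=H(X_s)\,ds+dW'_s$, where $W'$ is a Brownian motion independent of $W$ and of the initial state. Every nonanticipating functional of the observation $Y$ belongs to $\mathscr A$. One may take $H(x)=x/\varepsilon$ on $G$, so that the whole state is observed with a fixed, arbitrarily small noise.

\begin{theorem}\label{th:4}
Assume (\ref{eq:lip}). For each $\alpha\in\mathscr A$ let a $\delta$-perturbation of $(X^{\cdot,\alpha},G)$ be given. Define $\widetilde{\mathscr J}(\alpha)$ by the above formulas with $\widetilde X^x$, $\widetilde\tau^x$ in place of $X^{x,\alpha}$, $\tau^{x,\alpha}$. Then
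$$\sup_{\alpha\in\mathscr A}|\widetilde{\mathscr J}(\alpha)-\mathscr J(\alpha)|\le\Theta_C(\delta),$$
where $C$ depends also on $f$, $H$ and $\sup\pi$. In particular, the optimal values over any class of controls differ by at most $\Theta_C(\delta)$.
\end{theorem}

Here the control may act on both coefficients and in the degenerate directions. A nearly optimal control for a uniformly elliptic or time-discretized model is therefore nearly optimal for the degenerate one. The observation noise is essential. The value function $\sup_\alpha J(x,\alpha)$ of \cite{Rok12}, for which the control is chosen with exact knowledge of $x$, may be unstable and may have infinite variation (Example 2).

Continuity of the value function and convergence rates for degenerate exit time problems were obtained under conditions at the boundary in \cite{FleSon06} (Chapter V), \cite{BarRou98}, \cite{BaySonYan11} and \cite{DonKry07}. The closest result to Theorem \ref{th:3} is that of Bouchard, Geiss and Gobet \cite{BouGeiGob17}; see also \cite{GobMen04} for the weak error. They prove the order $1/2$ at every starting point and for Lipschitz coefficients, but the boundary has to be smooth and uniformly non-characteristic. The linear degenerate Dirichlet problem is the subject of \cite{OleRad73} and \cite{StrVar72}. For recent work in the hypoelliptic case see \cite{FolHer21} and \cite{RamRou26}. For first order equations in smooth domains, the fact that tangent characteristics are negligible goes back to \cite{Bar70}, and $BV$ estimates go back to \cite{BarLerNed79}. We do not know of earlier published estimates of the above kind that allow arbitrary degeneracy at the boundary.

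The proofs rest on a weighted area of the level sets of $m_t^{\cdot,\alpha}$. The weight is chosen so that killing at $\partial G$ can only decrease this functional. This is an adaptation of the calibration argument of minimal surface theory. Transport by the flow increases the mean of the functional at a rate that depends only on $K$ and $G$. The passage from Theorem \ref{th:1}(i) to (ii) follows an idea familiar from \cite{Avi09} and \cite{GilHigMao09}.

Section 2 contains three standard lemmas and the calibration inequality. The theorems are proved in Sections 3--6, and the examples are given in Section 7.

\section{Auxiliary results}
We fix $\alpha$, omit it from the notation and write $\varphi_s(x)=X_s^{x,\alpha}$.

\begin{lemma}\label{lem:flow}
Assume (\ref{eq:lip}), (\ref{eq:hol}). Almost surely all the maps $\varphi_s$ are $C^1$-diffeomorphisms of $\R^d$. For each $x$ the matrix $A_s=D\varphi_s(x)$, its inverse and its determinant satisfy linear homogeneous It\^o equations whose coefficients are bounded in terms of $K$ and the dimensions only. For every ball $B$ the random variable
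$$\Lambda_B=\sup_{s\le T,\ x\in B}\bigl(|A_s(x)|+|A_s(x)^{-1}|\bigr)$$
has moments of all orders, bounded uniformly in $\alpha$.
\end{lemma}

\emph{Proof.} The diffeomorphism property is Theorem 4.6.5 of \cite{Kun90}, which allows random coefficients. The derivative satisfies
$$dA=S_0A\,ds+\sum_{l=1}^{d_1}S_lA\,dW^l,\qquad A_0=\mathrm{Id},$$
where $S_0$ and $S_l$ are the derivatives of $b$ and of the $l$-th column of $\sigma$ along the trajectory. By It\^o's formula,
\begin{align*}
dA^{-1}&=A^{-1}\Bigl(\sum_lS_l^2-S_0\Bigr)ds-\sum_lA^{-1}S_l\,dW^l,\\
\frac{d\det A}{\det A}&=\Bigl(\operatorname{tr}S_0+\frac12\sum_l\bigl((\operatorname{tr}S_l)^2-\operatorname{tr}S_l^2\bigr)\Bigr)ds+\sum_l\operatorname{tr}S_l\,dW^l .
\end{align*}
The Burkholder and Gronwall inequalities give, for every $p\ge2$,
$$\Bigl\|\sup_s|A_s^{\pm1}(x)|\Bigr\|_p\le C_p,\qquad\Bigl\|\sup_s|A_s^{\pm1}(x)-A_s^{\pm1}(y)|\Bigr\|_p\le C_p|x-y|^\beta .$$
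The last assertion follows from Kolmogorov's continuity theorem. $\square$

\begin{lemma}\label{lem:pert}
Assume (\ref{eq:lip}). The following processes satisfy the moment condition in the definition of a $\delta$-perturbation, with $K'$ depending only on $K$, $T$ and the dimensions:
\begin{itemize}
\item[(a)] a solution of (\ref{eq:sde}) in which $x$, $b$ and $\sigma$ are changed by at most $\delta$ in the uniform norm;
\item[(b)] the step process equal to $\overline X^x_{t_k}$ on $[t_k,t_{k+1})$, with $n\ge3$ and $\delta=\sqrt{h\log n}$.
\end{itemize}
\end{lemma}

Since $\sigma$ may have zero columns, (a) includes the addition of a small independent noise.

\emph{Proof.} We use the Burkholder inequality for continuous martingales in the form $\|\sup|M|\|_p\le C\sqrt p\,\|\langle M\rangle^{1/2}\|_p$, $p\ge2$ (see \cite{BarYor82}). In case (b) it shows that the oscillation $O_k$ of $\overline X^x$ on $[t_k,t_{k+1}]$ satisfies $\|O_k\|_p\le C\sqrt{ph}$.

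Hence both the process in (a) and the continuous process $\overline X^x$ solve (\ref{eq:sde}) with additional drift and diffusion coefficients whose $L^p$-norms are at most $Cp\delta$. Let $y(t)$ be the $L^p$-norm of the maximal distance on $[0,t]$ between such a process and $X^x$. By the Burkholder and Minkowski inequalities,
$$y(t)^2\le3\delta^2+Cp\int_0^t\bigl(y(s)^2+p^2\delta^2\bigr)\,ds .$$
Gronwall's lemma gives $y(T)\le\delta e^{Cp}$. To pass from $\overline X^x$ to the step process, take $p'=p\log n$ and note that
$$\|\max_kO_k\|_p\le n^{1/p'}\max_k\|O_k\|_{p'}\le C\sqrt p\,\delta.\qquad\square$$

The regularity of $G$ enters only through the next lemma.

\begin{lemma}\label{lem:field}
There exist $\kappa,r_0\in(0,1]$ and a smooth compactly supported vector field $\nu$, $|\nu|\le1$, such that $\nu\cdot\nabla\rho\ge\kappa$ almost everywhere on $\{|\rho|<r_0\}$.
\end{lemma}

\emph{Proof.} Near a boundary point, in suitable coordinates, $\rho$ is the signed distance of a set $G'=\{y_d<\gamma(y')\}$, where $\gamma$ is $L$-Lipschitz. If $z_d\ge L|z'|$, then $G'-z\subset G'$ and $(G')^c+z\subset(G')^c$. So $\rho$ is nondecreasing in all such directions $z$. The cone of these directions contains the closed ball of radius $\kappa=(1+L^2)^{-1/2}$ centered at the basis vector $e_d$. Since $|\nabla\rho|=1$ a.e., the choice $z=e_d-\kappa\nabla\rho$ gives $e_d\cdot\nabla\rho\ge\kappa$ a.e.\ near the point. It remains to cover $\partial G$ by finitely many such neighborhoods and to combine the vectors $e_d$ by a partition of unity. $\square$

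Choose a smooth function $\Psi$ on $\R$ such that $\Psi(r)\ge\max(r,\kappa/4)$ for all $r$ and $\Psi(r)=r$ for $r\ge\kappa/2$. For $y,q\in\R^d$ put
$$N(y,q)=\langle q\rangle\,\Psi\left(\frac{\nu(y)\cdot q}{\langle q\rangle}\right),\qquad\langle q\rangle=\sqrt{1+|q|^2}.$$
This function is smooth, and
\begin{gather}
N(y,q)\ge\frac\kappa4\langle q\rangle,\qquad|D_y^iD_q^jN(y,q)|\le C\langle q\rangle^{1-j}\quad(i+j\le2),\label{eq:N1}\\
N(y,q)\ge\nu(y)\cdot q,\qquad N(y,\nabla\rho)=\nu\cdot\nabla\rho\quad\text{a.e. on }\{|\rho|<r_0\}.\label{eq:N2}
\end{gather}
The last equality holds because $\nu\cdot\nabla\rho/\langle\nabla\rho\rangle\ge\kappa/\sqrt2$ there.

Let $0<\delta\le r_0$, $\psi(r)=\min\{(\delta-r)^+,2\delta\}$ and $c_1=\sup|\operatorname{div}\nu|$. For a locally Lipschitz function $w$ on $\R^d$ such that $\{w<\delta\}$ is bounded, define
$$\mathscr I(w)=\int_{\R^d}\Bigl(I_{\{|w|<\delta\}}N(y,\nabla w)+c_1\psi(w)\Bigr)dy .$$

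\begin{lemma}\label{lem:cut}
For every such $w$ we have $\mathscr I(w\vee\rho)\le\mathscr I(w)$. Moreover, $\mathscr I(\rho)\le C\delta$.
\end{lemma}

\emph{Proof.} The function $\psi(w)$ is Lipschitz and has compact support, and $\nabla\psi(w)=-I_{\{|w|<\delta\}}\nabla w$ a.e. Integration by parts gives
$$\int I_{\{|w|<\delta\}}\,\nu\cdot\nabla w\,dy=\int\psi(w)\operatorname{div}\nu\,dy .$$
Therefore
$$\mathscr I(w)=\int I_{\{|w|<\delta\}}\bigl(N(y,\nabla w)-\nu\cdot\nabla w\bigr)dy+\int(c_1+\operatorname{div}\nu)\,\psi(w)\,dy .$$
Both integrands are nonnegative. Replace $w$ by $w\vee\rho$. The first integrand is unchanged a.e.\ on $\{w\ge\rho\}$, and by (\ref{eq:N2}) it becomes zero a.e.\ on $\{w<\rho\}$. The second integrand does not increase, since $\psi$ is nonincreasing. For $w=\rho$ the first integral vanishes, and the second is at most $4c_1\delta$ times the volume of $\{\rho<r_0\}$. $\square$

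\section{Proof of Theorem 1}
\emph{Step 1.} Assume for the moment that (\ref{eq:hol}) holds. We claim that for $t\in[0,T]$ and $0<\delta\le r_0$
\begin{equation}\label{eq:key}
\left\|\int_{\R^d}I_{\{|m_t^x|<\delta\}}\det A_t(x)\,dx\right\|_4\le C\delta,
\end{equation}
where $C$ does not depend on $K_1$ or $\beta$.

Let $s_k=kt/n$ and $u_k(x)=\max_{0\le j\le k}\rho(\varphi_{s_j}(x))$. The function $u_k$ is locally Lipschitz in $x$ and $\mathscr F_{s_k}$-measurable. Since $u_k\ge\rho$, the set $\{u_k<\delta\}$ is bounded. We put $\nabla u_k(x)=0$ where the gradient does not exist. For $s\ge s_k$ let
$$\mathscr I_k(s)=\mathscr I(u_k\circ\varphi_s^{-1}).$$
We have $u_{k+1}\circ\varphi_{s_{k+1}}^{-1}=(u_k\circ\varphi_{s_{k+1}}^{-1})\vee\rho$. So Lemma \ref{lem:cut} gives the pathwise inequalities
\begin{equation}\label{eq:cut}
\mathscr I_{k+1}(s_{k+1})\le\mathscr I_k(s_{k+1}),\qquad\mathscr I_0(0)\le C\delta .
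\end{equation}

The change of variables $y=\varphi_s(x)$ gives $\mathscr I_k(s)=\int V_s(x)\,dx$, where
\begin{gather*}
V_s(x)=\Bigl(I_{\{|u_k(x)|<\delta\}}N(\varphi_s(x),q_s)+c_1\psi(u_k(x))\Bigr)\det A_s(x),\\
q_s=(A_s(x)^{-1})^\top\nabla u_k(x).
\end{gather*}
Fix $x$ and let $s\ge s_k$. The drift and diffusion coefficients of $\varphi_s(x)$ are bounded by $K$. By Lemma \ref{lem:flow}, those of $q_s$ are bounded by $C|q_s|$ and those of $\det A_s$ by $C\det A_s$. It\^o's formula and (\ref{eq:N1}) show that the coefficients of $N(\varphi_s,q_s)$ are bounded by $C\langle q_s\rangle\le CN(\varphi_s,q_s)$. Consequently,
$$dV_s(x)=V_s(x)\bigl(a_s(x)\,ds+c_s(x)\cdot dW_s\bigr),\qquad|a_s(x)|+|c_s(x)|\le C .$$
Only the constant $K$ and the function $N$ enter this bound.

For any four points $x_1,\dots,x_4$ the product $\prod_iV_s(x_i)$ is nonnegative and satisfies an equation of the same form. Hence
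$$\E\prod_{i=1}^4V_{s_{k+1}}(x_i)\le e^{Ct/n}\,\E\prod_{i=1}^4V_{s_k}(x_i).$$
Integrating in $x_1,\dots,x_4$, we get $\E\mathscr I_k(s_{k+1})^4\le e^{Ct/n}\E\mathscr I_k(s_k)^4$. Together with (\ref{eq:cut}) this yields $\|\mathscr I_n(t)\|_4\le C\delta$. By (\ref{eq:N1}),
$$\mathscr I_n(t)\ge\frac\kappa4\int I_{\{|u_n(x)|<\delta\}}\det A_t(x)\,dx .$$
As $n\to\infty$ we have $u_n(x)\to m_t^x$, and (\ref{eq:key}) follows from the Fatou lemma.

\emph{Step 2.} We show that under (\ref{eq:lip}) alone
\begin{equation}\label{eq:p}
\int_G\PP(|m_t^x|\le\delta)\,dx\le e^{Cp}\delta^{1-1/p},\qquad\delta>0,\ p\ge2 .
\end{equation}
This is trivial for $\delta>r_0/2$, so let $\delta\le r_0/2$. Suppose first that (\ref{eq:hol}) holds. The equation for the determinant gives $\E(\det A_t)^{1-p}\le e^{Cp^2}$. By H\"older's inequality and (\ref{eq:key}),
\begin{align*}
&\int_G\PP(|m_t^x|<2\delta)\,dx\\
&\quad\le\left(\E\int_GI_{\{|m_t^x|<2\delta\}}\det A_t\,dx\right)^{1-1/p}\left(\int_G\E(\det A_t)^{1-p}\,dx\right)^{1/p}\le e^{Cp}\delta^{1-1/p}.
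\end{align*}
In the general case mollify $b$ and $\sigma$ in $x$. The new coefficients satisfy (\ref{eq:hol}), satisfy (\ref{eq:lip}) with the same $K$, and converge uniformly to $b$, $\sigma$. By Lemma \ref{lem:pert}(a) the corresponding maxima converge to $m_t^x$ in probability. The interval $(-2\delta,2\delta)$ is open, so the estimate passes to the limit by the Fatou lemma. This proves (\ref{eq:p}).

For $\delta\le1/2$ choose
\begin{equation}\label{eq:choice}
p=2+\sqrt{\log(1/\delta)} .
\end{equation}
Then $\delta^{-1/p}\le e^p$ and $p\le4\sqrt{\log(1/\delta)}$, and (\ref{eq:p}) gives (i).

\emph{Step 3.} Consider a $\delta$-perturbation, and let $D^x=\sup_s|\widetilde X_s^x-X_s^x|$. The function $\rho$ is $1$-Lipschitz. Let $t<T$. If $m_t^x>\delta+D^x$, then both exit times are at most $t$. If $m_t^x<-\delta-D^x$, then both are greater than $t$. Therefore
\begin{equation}\label{eq:diff}
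|\widetilde\tau^x-\tau^x|=\int_0^T|I_{\{\widetilde\tau^x\le t\}}-I_{\{\tau^x\le t\}}|\,dt\le\int_0^TI_{\{|m_t^x|\le\delta+D^x\}}\,dt .
\end{equation}
Take $p$ from (\ref{eq:choice}) and put $a=e^{(K'+1)p}$. By the Chebyshev inequality, $\PP(D^x>a\delta)\le e^{-p^2}\le\delta$. With the notation $Q(x,r)=\int_0^T\PP(|m_t^x|\le r)\,dt$ we obtain
\begin{equation}\label{eq:Q}
\E|\widetilde\tau^x-\tau^x|\le Q(x,(1+a)\delta)+T\delta .
\end{equation}
By (\ref{eq:p}) the integral of the right-hand side over $G$ is at most $\delta e^{Cp}$. This proves (ii).

By (i), $\sum_{k\ge1}2^{k\gamma'}\int_GQ(x,2^{-k})\,dx<\infty$ for every rational $\gamma'\in(0,1)$. The function $Q$ is bounded and nondecreasing in $r$. So, outside one null set of points $x$, we have $\sup_{r>0}r^{-\gamma'}Q(x,r)<\infty$ for all such $\gamma'$. Since $a$ grows more slowly than any power of $1/\delta$, assertion (iii) follows from (\ref{eq:Q}).

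\emph{Step 4.} It remains to prove sharpness. Let $d=d_1=1$, $T=3$, $G=(-3,3)$, $U=\R\times[0,5]$ and
$$\sigma(t,x,u)=\min(|x-u_1|,1)\,I_{[0,1)}(t),\qquad b(t,x,u)=u_2\,I_{[1,2)}(t).$$
Fix $n$ and put $\Delta_k=W_{(k+1)/n}-W_{k/n}$, $0\le k<n$. Define intervals of starting points as follows: $\Gamma_0=[0,1]$, and $\Gamma_{k+1}$ is the left half of $\Gamma_k$ if $\Delta_k>0$ and the right half otherwise. On $[k/n,(k+1)/n)$ let the first component of the control be the image $a_k$ of the midpoint of $\Gamma_k$ under $\varphi_{k/n}$.

Let $\Omega_n$ be the event that $\sum_k|\Delta_k|\ge\sqrt n/2$ and $|W_s-W_{k/n}|<\log2$ on every step $[k/n,(k+1)/n]$. Since $n^{-1/2}\sum_k|\Delta_k|\to\sqrt{2/\pi}$ in probability, $\PP(\Omega_n)\ge1/2$ for large $n$. On $\Omega_n$ we see by induction that $\varphi_{k/n}$ is affine on $\Gamma_k$ with slope in $(0,1]$. Indeed, if this is so, then during the next step
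$$\varphi_s(x)-a_k=(\varphi_{k/n}(x)-a_k)\exp\bigl(\pm(W_s-W_{k/n})-(s-k/n)/2\bigr),\qquad x\in\Gamma_k,$$
with the sign $+$ on the right half of $\Gamma_k$ and $-$ on the left half. The absolute value of this expression is at most $2^{-k}$, so the truncation in $\sigma$ is not active. On $\Gamma_{k+1}$ the slope is multiplied by a factor less than $e^{-|\Delta_k|}$.

Also, $a_0=1/2$ and $|a_{k+1}-a_k|\le2^{-k-1}$. Thus on $\Omega_n$ the paths starting in $\Gamma_n$ stay in $[-3/2,5/2]$ up to time $1$, and the length of $\varphi_1(\Gamma_n)$ is less than $\delta_n=2^{-n}e^{-\sqrt n/2}$. On $[1,2)$ use the constant drift that brings the left endpoint of $\varphi_1(\Gamma_n)$ to the point $3$ at time $2$. Off $\Omega_n$ use zero drift.

Given a small $\delta$, choose $n$ with $\delta_n\le\delta<\delta_{n-1}$. Then $\delta\le4\delta_n$ and $n\ge\log(1/\delta)$. Take $\widetilde X=X$ and $\widetilde G=\{\rho<\delta\}$. On $\Omega_n$, for all $x\in\Gamma_n$, we have $0\le m_3^x<\delta$, $\tau^x\le2$ and $\widetilde\tau^x=3$. So the integrals in (i) and (ii) are at least
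$$2^{-n-1}\ge\tfrac18\,\delta e^{\sqrt n/2}\ge\Theta_{1/3}(\delta)$$
for small $\delta$. $\square$

\section{Proof of Theorem 2}
Let $B$ be a ball containing the $1$-neighborhood of $G$, and let $\Lambda=\Lambda_B$.

\emph{Step 1.} Denote by $\lambda(\delta)$ the Lebesgue measure of the random set $\{x\in G:|m_t^x|\le\delta\}$. On $G$ we have $\det A_t\ge\Lambda^{-d}$. By (\ref{eq:key}), applied with $2\delta$, and Lemma \ref{lem:flow},
$$\|\lambda(\delta)\|_2\le C\|\Lambda^d\|_4\,\delta\le C\delta,\qquad\delta\le r_0/2 .$$
For $\delta>r_0/2$ the bound $\|\lambda(\delta)\|_2\le C\delta$ is trivial. Now take any $\delta>\|\xi\|_4$. Then $\PP(\xi>2^j\delta)\le2^{-4j}$, and
$$\E\lambda(\xi)\le\E\lambda(\delta)+\sum_{j\ge0}\PP(\xi>2^j\delta)^{1/2}\,\|\lambda(2^{j+1}\delta)\|_2\le C\delta .$$
This proves (i).

\emph{Step 2.} For $x\in G$ and $|z|\le1$ we have $|m_t^{x+z}-m_t^x|\le\Lambda|z|$. Arguing as in (\ref{eq:diff}) and using (i) with $\xi=\Lambda|z|$, we get
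\begin{equation}\label{eq:shift}
\E\int_G|\tau^{x+z}-\tau^x|\,dx\le C|z| .
\end{equation}
For any bounded measurable function $w$ on $\R^d$,
\begin{equation}\label{eq:bv}
|Dw|(G)\le\sum_{i=1}^d\liminf_{k\to\infty}\,k\int_G|w(x+e_i/k)-w(x)|\,dx,
\end{equation}
because difference quotients converge to derivatives in the sense of distributions. Assertion (ii) follows from (\ref{eq:shift}), (\ref{eq:bv}) and the Fatou lemma.

\emph{Step 3.} The function $F=f+g_t+b\cdot Dg+\frac12\operatorname{tr}(\sigma\sigma^\top D^2g)$ is bounded and Lipschitz in $x$. By It\^o's formula, the expected reward for a stopping time $\theta$ equals
$$g(0,x)+\E\int_0^{\tau^x\wedge\theta}F(s,X_s^x,\alpha_s)\,ds,\qquad x\in\R^d .$$
When $x$ is replaced by $x+z$, this expression changes by at most $C|z|+C\E|\tau^{x+z}-\tau^x|$. The bound does not depend on $\theta$, so it holds both for $\theta=T$ and for the supremum over $\theta$. Now (\ref{eq:shift}) and (\ref{eq:bv}) give (iii). $\square$

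\section{Proof of Theorem 3}
Neither $\tau^x$ nor $\overline\tau^x$ depends on the coefficients outside $\overline G$. So we may assume that $b$ and $\sigma$ vanish outside a ball $B\supset\overline G$. Then $\varphi_s$ is the identity outside $B$, and $\Lambda=\Lambda_B$ bounds the global Lipschitz constants of all $\varphi_s$ and $\varphi_s^{-1}$.

Put $\delta=\sqrt h$. We have
$$|\overline\tau^x-\tau^x|\le h+h\sum_{k<n}|I_{\{\overline\tau^x\le t_k\}}-I_{\{\tau^x\le t_k\}}| .$$
It is therefore enough to fix a grid time $t<T$ and to prove that the probability of $\{\overline\tau^x\le t\}\triangle\{\tau^x\le t\}$ has integral at most $C\delta$ over $G$. Write
$$m=m_t^x,\qquad m^h=\max_{t_k\le t}\rho(X_{t_k}^x).$$

\emph{Step 1.} The derivative $\overline A=D_x\overline X^x$ is the Euler approximation of the equation for $A$. The coefficients $Db$, $D\sigma$ are bounded and Lipschitz, and $A$, $\overline A$ have bounded moments of all orders. Hence the usual Burkholder--Gronwall argument, applied first to $X$ and then to $A$, gives
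$$\sup_x\Bigl\|\sup_{s\le T}\bigl(|\overline X_s^x-X_s^x|+|\overline A_s(x)-A_s(x)|\bigr)\Bigr\|_p\le C_p\delta,\qquad p\ge2 .$$
By the embedding $W^{1,p}(B)\subset C(\overline B)$ with $p>\max(d,4)$, the variable $D=\sup_{x\in B}\sup_{s\le T}|\overline X_s^x-X_s^x|$ satisfies $\|D\|_4\le C\delta$.

If $\overline\tau^x\le t<\tau^x$, then $-D\le m<0$. If $\tau^x\le t<\overline\tau^x$, then $m\ge0$ and $m^h\le D$. Therefore
$$\{\overline\tau^x\le t\}\triangle\{\tau^x\le t\}\subset\{|m|\le4D+\delta\}\cup\{m>\delta,\ m^h\le m/4\}.$$
The first event is handled by Theorem \ref{th:2}(i). The second is contained in the union of the events
$$E_j=\{r<m\le2r,\ m^h\le r/2\},\qquad r=2^j\delta,\quad j\ge0 .$$

\emph{Step 2.} On $E_j$ the path is nearly tangent, and it also makes a large excursion between two grid times. We show that the two resulting bounds can be multiplied.

For a grid time $s\le t$ let $\varphi_{s,u}=\varphi_u\circ\varphi_s^{-1}$, $u\ge s$, be the flow started at time $s$. Put
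$$M_s(y)=\max_{s\le u\le t}\rho(\varphi_{s,u}(y)),\qquad L_s=\sup_{s\le u\le t}\operatorname{Lip}(\varphi_{s,u})\in[1,\Lambda^2].$$
There is no control, so the pair $(M_s(\cdot),L_s)$ is independent of $\mathscr F_s$. Define
$$P_a(s,y)=\PP(M_s(y)\le aL_s),\qquad a>0 .$$
Since $M_s$ is $L_s$-Lipschitz,
\begin{equation}\label{eq:harnack}
P_a(s,y)\le P_{a+a'}(s,y')\quad\text{whenever }|y-y'|\le a' .
\end{equation}

Fix $x\in G$ and $j$, and let $\theta=\inf\{s:\rho(X_s^x)\ge r\}\wedge t$. Let $\theta'$ be the first grid time greater than $\theta$. It is $\mathscr F_\theta$-measurable, and $\theta'\le t$ on $\{\theta<t\}$. The variable $O=\max_{\theta\le s\le\theta'}|X_s^x-X_\theta^x|$ satisfies $\E(O^3|\mathscr F_\theta)\le C\delta^3$. In particular, there is a constant $c_0$ such that $\PP(O\le c_0\delta\,|\,\mathscr F_\theta)\ge1/2$.

On $E_j$ we have $\theta<t$ and $O\ge\rho(X^x_\theta)-\rho(X^x_{\theta'})\ge r/2$. So $E_j$ is the union of the events
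$$E_{ji}=E_j\cap\{R/2\le O<R\},\qquad R=2^i\delta,\quad i\ge j .$$
On $E_{ji}$ we also have $M_{\theta'}(X^x_{\theta'})\le m\le2RL_{\theta'}$. We condition on $\mathscr F_{\theta'}$, use (\ref{eq:harnack}), and then condition on $\mathscr F_\theta$. This gives
\begin{align*}
\PP(E_{ji})&\le\E\bigl[I_{\{\theta<t,\ R/2\le O<R\}}P_{2R}(\theta',X^x_{\theta'})\bigr]\\
&\le\E\bigl[I_{\{\theta<t,\ O\ge R/2\}}P_{3R}(\theta',X^x_\theta)\bigr]\le C2^{-3i}\,\E\bigl[I_{\{\theta<t\}}P_{3R}(\theta',X^x_\theta)\bigr].
\end{align*}
Now we take the same steps in the opposite order, with a typical increment in place of a large one. With $R'=(3+c_0)R$,
\begin{align*}
\E\bigl[I_{\{\theta<t\}}P_{3R}(\theta',X^x_\theta)\bigr]&\le2\,\E\bigl[I_{\{\theta<t,\ O\le c_0\delta\}}P_{3R}(\theta',X^x_\theta)\bigr]\\
&\le2\,\E\bigl[I_{\{\theta<t,\ O\le c_0\delta\}}P_{R'}(\theta',X^x_{\theta'})\bigr]\\
&=2\,\PP\bigl(\theta<t,\ O\le c_0\delta,\ M_{\theta'}(X^x_{\theta'})\le R'L_{\theta'}\bigr).
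\end{align*}
On the last event $\rho(X^x)$ reaches the level $r$. It is at most $r+c_0\delta\le R'$ on $[0,\theta']$ and at most $R'\Lambda^2$ on $[\theta',t]$. Hence $|m|\le R'\Lambda^2$ there. By Theorem \ref{th:2}(i),
$$\int_G\PP(E_{ji})\,dx\le C2^{-3i}\int_G\PP(|m_t^x|\le R'\Lambda^2)\,dx\le C2^{-2i}\delta .$$
Summation over $i\ge j\ge0$ completes the proof. $\square$

\section{Proof of Theorem 4}
Fix $\alpha$. Denote the two densities by $Z^x$ and $\widetilde Z^x$, and let $D^x$ be as in (\ref{eq:diff}). Since $f$ is bounded and Lipschitz in $x$ and $\pi$ is bounded,
$$|\widetilde{\mathscr J}(\alpha)-\mathscr J(\alpha)|\le C\int_G\E\Bigl[|\widetilde Z^x-Z^x|+Z^xD^x+Z^x|\widetilde\tau^x-\tau^x|\Bigr]dx .$$
The function $H$ is bounded, so $\|Z^x\|_p+\|\widetilde Z^x\|_p\le e^{Cp}$ for $p\ge2$. It is also Lipschitz, so $\|\log\widetilde Z^x-\log Z^x\|_2\le C\|D^x\|_2\le C\delta$. We have
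$$|\widetilde Z^x-Z^x|\le(\widetilde Z^x+Z^x)\,|\log\widetilde Z^x-\log Z^x| .$$
By the Cauchy--Schwarz inequality the first two terms contribute at most $C\delta$. For the third term take $p$ from (\ref{eq:choice}). H\"older's inequality, the bound $|\widetilde\tau^x-\tau^x|\le T$ and Theorem \ref{th:1}(ii) give
$$\int_G\E\bigl[Z^x|\widetilde\tau^x-\tau^x|\bigr]dx\le e^{Cp}\left(\int_G\E|\widetilde\tau^x-\tau^x|\,dx\right)^{1-1/p}\le\delta e^{Cp}\le\Theta_C(\delta).$$
None of the constants depends on $\alpha$. $\square$

\section{Examples}
\emph{Example 1.} Let $d=2$, $T=4$, $\sigma=0$,
$$G=\{x:|x|<3,\ |x-(1/2,0)|>1/2\},$$
and let $b$ be smooth with compact support and $b(x)=(-x_2,x_1)$ on $\overline G$. The trajectory from $x=(-1,0)$ runs along the unit circle and touches $\partial G$ at $(1,0)$ after half a turn. So $\tau^x=\pi<4$. For the Euler scheme with small $h$ we have $|\overline X^x_{t_k}|=(1+h^2)^{k/2}\in(1,3)$ for $k\ge1$, and hence $\overline\tau^x=4$. Thus the scheme does not converge at this point.

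For $y$ near $(-1,0)$ we have $\tau^y=4$ if $|y|>1$ and $\tau^y\le7/2$ if $|y|\le1$. So the exit time, which equals $J$ for $f=1$ and $g=0$, jumps across an arc and does not belong to $W^{1,1}(G)$.

\emph{Example 2.} Let $G=(-1,1)^2$, $T=5$, $U=[-1,1]$, $\sigma=0$, $f=1$ and $g=0$. Let $S\subset(-1,1)$ be a nowhere dense compact set of positive measure, and let $\zeta\in C_b^\infty(\R;[0,1/2])$ vanish exactly on $S$. Put $b_2=0$ and
$$b_1(t,x,u)=u\,I_{[0,1)}(t)+(1-\zeta(x_2))\bigl(I_{[1,2)}(t)-I_{[2,4)}(t)\bigr).$$
Consider $v(x)=\sup_\alpha J(x,\alpha)$, $x\in G$. If $x_2\notin S$, the control $u=-x_1$ brings the first coordinate to $0$ at time $1$. The path then stays in $G$, so $v(x)=5$. If $x_2\in S$, the values of the first coordinate at times $2$ and $4$ differ by $2$ under every control, so $v(x)\le4$.

A function of one variable with bounded variation agrees almost everywhere with a right-continuous function. If it equals $5$ on a dense open set, it therefore equals $5$ almost everywhere. Hence no section $v(x_1,\cdot)$ has bounded variation, and $v\notin BV(G)$. Furthermore, in the domain $\{\rho<\delta\}$ the value equals $5$ at all points of $G$, for every $\delta>0$. So the optimal value is unstable even after integration in $x$, although by Theorem \ref{th:1} the functions $J(\cdot,\alpha)$ are stable uniformly in $\alpha$.

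\end{document}
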